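# High traces of sample covariance matrices with arbitrary population covariance: the threshold $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin proved central limit theorems for the traces $\operatorname{tr}B^\ell$ of fixed powers of a sample covariance matrix whose population spectral norm diverges. We determine how fast the power $\ell$ may grow. Suppose that $p=O(n)$ and that the standardized entries are i.i.d., have 40 moments and are not Rademacher. We show that the distance of the normalized trace from the normal law, measured by smooth test functions, is $O(\ell/\sqrt n)$ uniformly over all nonzero population covariance matrices. We prove a matching worst-case lower bound for all $\ell$ between a constant and $\sqrt n$. Once $\ell$ is of order $\sqrt n$ or larger, a single spike destroys the central limit theorem, however slowly it diverges. No increasing transformation of the trace then restores normality for both a simple and a double spike.

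## 1. Introduction

Traces of powers of a sample covariance matrix are the basic examples of linear spectral statistics (LSSs). Given independent observations $y_1,\dots,y_n\in\mathbb R^p$ with mean zero and covariance matrix $\Sigma$, put
$$B=\frac1n\sum_{j=1}^n y_jy_j^\top,\qquad T_\ell=\operatorname{tr}B^\ell=\sum_{i=1}^p\lambda_i^\ell ,$$
where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $B$. As $\ell$ grows, $T_\ell$ passes from a global statistic to one governed by the largest eigenvalues.

For fixed test functions and bounded $\|\Sigma\|$, the central limit theorem (CLT) for LSSs goes back to Jonsson (1982) and Bai and Silverstein (2004); see also Najim and Yao (2016). Cui et al. (2025) obtain the rate $n^{-1/2+\varepsilon}$ in Kolmogorov distance. Yin (2022) allows $\|\Sigma\|$ to diverge. The arXiv version of that paper treats $(T_1,\dots,T_m)$ for fixed $m$ when $\|\Sigma\|=O(\log p)$, and $(T_1,T_2)$ when $\|\Sigma\|$ grows polynomially. Liu et al. (2023) treat fixed analytic test functions and a fixed number of divergent spikes.

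Growing powers have been studied for special populations. Following the work of Sinai and Soshnikov (1998) on Wigner matrices, Péché (2009) proves the CLT for $1\ll\ell\ll\sqrt n$ when $\Sigma=I$ and the entries are symmetric and sub-Gaussian. Féral and Péché (2009) use powers of order $\sqrt n$ to study finitely many fixed supercritical spikes of a diagonal $\Sigma$. Li et al. (2021) prove mesoscopic CLTs in the bulk and at regular edges for diagonal $\Sigma$. We know of no earlier CLT for growing powers with an unrestricted population.

Here we ask how far the restriction to fixed powers in Yin (2022) can be relaxed. For $p=O(n)$ and i.i.d. non-Rademacher entries with 40 moments, the answer is that $T_\ell$ is asymptotically normal for all populations if and only if $\ell=o(\sqrt n)$. For large $\ell$ and $n$, the worst-case error in a smooth metric has exact order $\min(1,\ell/\sqrt n)$.

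The obstruction comes from spikes. It rests on the fluctuations of spiked sample eigenvalues, which are known from Paul (2007), Bai and Yao (2008), Cai et al. (2020) and Jiang and Bai (2021). The main work is to show that no other population is worse. We assume nothing about the norm, the eigenvectors or the number of spikes of $\Sigma$, nor about the shape of the spectral edge.

As in Bai and Silverstein (2004) and Yin (2022), we use a martingale over the observations. Controlling the normal approximation by the operator norm of a Hessian is an idea of Chatterjee (2009). Two further observations remove the dependence on $\Sigma$. First, the sample moments satisfy a convolution inequality with a universal constant, which takes the place of a local law. Second, the Hessian is dominated by the gradient in the semidefinite order, and this domination survives conditional expectation.

Section 2 states the results. Sections 3–5 prove them, and Section 6 collects auxiliary lemmas.

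We write $\|A\|$, $\|A\|_F$ and $\|A\|_{S_r}$ for the spectral, Frobenius and Schatten norms. We write $\langle A,H\rangle=\operatorname{tr}(A^\top H)$, $D_A$ for the diagonal part of $A$, and $\preceq$ for the semidefinite order. For a random scalar, vector or matrix, $\|\cdot\|_r$ is the $L^r$ norm of its modulus, Euclidean norm or Frobenius norm.

## 2. Model assumptions and main theorems

**Assumption A.** $p\le c_0n$ for a constant $c_0$.

**Assumption B.** $y_j=\Sigma^{1/2}x_j$, where $\Sigma\ne0$ is nonrandom and nonnegative definite. The entries of $X=(x_1,\dots,x_n)$ are i.i.d. copies of a fixed variable $x$ with
$$\mathbb Ex=0,\qquad \mathbb Ex^2=1,\qquad \mathbb Ex^4=\nu_4+3>1,\qquad \mathbb Ex^{40}<\infty .$$

The condition $\mathbb Ex^4>1$ excludes only the Rademacher law. This exclusion is necessary, because that law gives $T_\ell\equiv1$ when $\Sigma=\operatorname{diag}(1,0,\dots,0)$. All constants below depend only on $c_0$ and the law of $x$.

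We measure distances by
$$d(S,S')=\sup\Big\{|\mathbb Eh(S)-\mathbb Eh(S')|:\ \max_{0\le k\le3}\sup|h^{(k)}|\le1\Big\},$$
which metrizes weak convergence. We also put
$$\Delta(T)=\inf_{a\in\mathbb R,\ \sigma>0}d\big((T-a)/\sigma,\ N(0,1)\big).$$

Since $T_\ell$ need not be integrable, let $a_\ell$ and $\sigma_\ell^2$ be its mean and variance after the truncation of Section 3.1. Let $R_m$ be the correlation matrix of $(T_1,\dots,T_m)$ after that truncation. If $x$ is bounded or Gaussian, no truncation is made and these are the exact moments. Put $S_\ell=(T_\ell-a_\ell)/\sigma_\ell$.

**Theorem 2.1.** *Under Assumptions A and B there are constants $\eta,c,C>0$ such that the following holds for every $\Sigma$. If $1\le m\le\eta\sqrt n$ and $u\in\mathbb R^m$ satisfies $\sum_\ell|u_\ell|\le1$, then*
$$d\Big(\sum_{\ell=1}^m u_\ell S_\ell,\ N(0,u^\top R_mu)\Big)\le \frac{Cm}{\sqrt n}.$$
*In particular $d(S_\ell,N(0,1))\le C\ell/\sqrt n$ for $\ell\le\eta\sqrt n$. In this range,*
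$$c\,\frac{\ell}{n}\,a_{2\ell}\le\sigma_\ell^2\le C\,\frac{\ell^2}{n}\,a_{2\ell}.\tag{2.1}$$

Theorem 2.1 standardizes each trace separately. For a fixed number of traces of orders $o(\sqrt n)$, it also gives the whitened form used by Yin (2022), provided the smallest eigenvalue of their correlation matrix stays away from zero. For fixed powers our moment assumption is stronger than Yin's, and we do not claim that the number 40 is optimal.

The next theorem shows that the range $\ell=o(\sqrt n)$ cannot be enlarged, even when $\|\Sigma\|=O(\log p)$. Let $G_k$ be a symmetric $k\times k$ matrix with independent centered Gaussian entries, of variance $\nu_4+2$ on the diagonal and $1$ above it.

**Theorem 2.2.** *Let Assumptions A and B hold with $p\ge2$ and $\Sigma=\operatorname{diag}(\tau I_k,I_{p-k})$, where $k\in\{1,2\}$ and $\tau=\tau_n\to\infty$. Suppose that $\ell/\sqrt n\to\theta\in(0,\infty]$. Then there are numbers $\rho_n\sim\tau$, the same for both values of $k$, such that*
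$$L_n^{(k)}:=\frac{\sqrt n}{\ell}\log\frac{T_\ell}{\rho_n^\ell}\ \xrightarrow{D}\ L^{(k)}:=\frac1\theta\log\operatorname{tr}e^{\theta G_k}.$$
*For $\theta=\infty$ the limit is read as $\lambda_{\max}(G_k)$. Moreover:*

1. *for $k=1$, $\liminf\Delta(T_\ell)>0$;*
2. *there are no nondecreasing functions $\psi_n$ such that $\Delta(\psi_n(T_\ell))\to0$ for both $k=1$ and $k=2$.*

For the model $\Sigma=\operatorname{diag}(\tau,1,\dots,1)$ with $\tau\to\infty$, the two theorems give three regimes.

- **Case 1.** If $\ell=o(\sqrt n)$, then $S_\ell\xrightarrow{D}N(0,1)$.
- **Case 2.** If $\ell/\sqrt n\to\theta\in(0,\infty)$, then $T_\ell/\rho_n^\ell$ has the log-normal limit $\exp N(0,\theta^2(\nu_4+2))$.
- **Case 3.** If $\ell/\sqrt n\to\infty$, then half of the mass of $T_\ell/\rho_n^\ell$ escapes to $0$ and half to $\infty$.

Taking logarithms repairs Cases 2 and 3, but part 2 shows that no such repair works for all populations. Finally, the error bound is sharp below the threshold as well.

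**Theorem 2.3.** *Under Assumptions A and B there are constants $\ell_0,n_0,c,C>0$ such that, for all $\ell\ge\ell_0$ and $n\ge n_0$,*
$$c\min\Big(1,\frac\ell{\sqrt n}\Big)\le\sup_{\Sigma}\Delta(T_\ell)\le C\min\Big(1,\frac\ell{\sqrt n}\Big).$$

## 3. Proof of Theorem 2.1

We first truncate the entries and establish convolution inequalities for the sample moments. We then approximate $T_\ell$ by a martingale of quadratic forms and show that its conditional variance is concentrated. Lemma 6.4 finishes the proof.

Throughout, $1\le\ell\le\eta\sqrt n$, where $\eta$ is a sufficiently small constant. In particular $n\ge\eta^{-2}$ is large. The constants $c,C$ do not depend on $\eta$. Put
$$\delta=\sqrt{\ell/n},\qquad\kappa=n^{1/4},\qquad\text{so that}\quad\kappa\delta\le\sqrt\eta .$$
We write $\mathbb E_j$ for conditional expectation given $x_1,\dots,x_j$, and $\zeta_j=x_jx_j^\top-I$.

### 3.1. Truncation

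If $x$ is bounded or Gaussian, put $\hat x=x$. Otherwise let $E$ be the union of $\{|x|>n^{1/16}\}$ and an independent event of probability $n^{-5/2}$. Then
$$n^{-5/2}\le\mathbb P(E)\le Cn^{-5/2},\qquad \mathbb E(x^2\mid E)\le Cn^{1/8}.$$
Put $\hat x=x$ off $E$. On $E$ put $\hat x=\mathbb E(x\mid E)\pm\operatorname{Var}(x\mid E)^{1/2}$, with an independent fair sign. This gives
$$\mathbb E\hat x=0,\quad\mathbb E\hat x^2=1,\quad|\hat x|\le Cn^{1/16},\quad\mathbb E\hat x^{40}\le C,\quad\mathbb E\hat x^4\to\mathbb Ex^4 .$$
Modifying all entries independently changes $X$ with probability at most $Cn^{-1/2}$. We may therefore work with the modified entries for the rest of Section 3, and $\nu_4$ refers to them.

The theorem is invariant under scaling of $\Sigma$, so we assume $\mathbb E\lambda_1=1$. Jensen's inequality gives
$$\|\Sigma\|\le1,\qquad \mathbb ET_a\ge\max(1,\operatorname{tr}\Sigma^a)\quad(a\ge1).\tag{3.1}$$

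### 3.2. Generating series and a good event

We identify a sequence $(f_a)_{a\ge0}$ with the formal series $f=\sum f_av^a$, and also write $[f]_a$ for $f_a$. The series $|f|$ has coefficients $|f_a|$. The notation $f\ll g$ means that $|f_a|\le g_a$ in all degrees under consideration.

Let $B_j=B-y_jy_j^\top/n$. For $a\ge1$ define
$$t_a=\frac{T_a}n,\qquad \phi_a=\frac{T_{2a}^{1/2}}n,\qquad M_a=\Sigma^{1/2}B^{a-1}\Sigma^{1/2},\qquad M_{j,a}=\Sigma^{1/2}B_j^{a-1}\Sigma^{1/2},$$
$$\mu_a=\frac{\operatorname{tr}M_a}n,\quad \mu_{j,a}=\frac{\operatorname{tr}M_{j,a}}n,\quad q_{j,a}=\frac{x_j^\top M_{j,a}x_j}n,\quad \epsilon_{j,a}=q_{j,a}-\mu_{j,a},\quad \xi_{j,a}=\frac{\|M_{j,a}x_j\|}{n}.$$
The constant terms are $t_0=1$ and zero for all the other series. Thus $t$ is the moment sequence of the spectral distribution of $\underline B=X^\top\Sigma X/n$, and it is log-convex. Also $\phi\ll t$.

Put $w_j=(1-q_j)^{-1}$, which has nonnegative coefficients. The rank-one determinant formula and Cramer's rule give
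$$w_j=\frac{\det(I-vB_j)}{\det(I-vB)}=\big((I-v\underline B)^{-1}\big)_{jj},\qquad\text{so}\qquad\frac1n\sum_jw_j=t.\tag{3.2}$$
From this and the Sherman–Morrison formula we obtain three identities:
$$w_j-t=\frac{w_j}n\sum_kw_k(q_j-q_k),\tag{3.3}$$
$$M-M_j=n^{-1}w_jM_jx_jx_j^\top M_j,\tag{3.4}$$
$$T_a-\operatorname{tr}B_j^a=a[\log w_j]_a=-a[\log(1-\mu_j)]_a+a[\log(1+w_j\epsilon_j)]_a .\tag{3.5}$$
Neither $B_j$ nor $\mu_j$ depends on $x_j$. Hölder's inequality and $0\preceq B_j\preceq B$ also give, for $r\ge1$,
$$\|M_{j,a}\|_{S_r}\le\|\Sigma\|_{S_{ra}}\|B\|_{S_{ra}}^{a-1}.\tag{3.6}$$

Fix an orthonormal eigenbasis of $\Sigma$ and a large constant $C_1$. Let $\Omega$ be the event on which:

- $\|X\|^2\le C_1n$;
- $\|X^\top e\|^2\ge n/2$ for every vector $e$ of the eigenbasis;
- $n|\epsilon_{j,a}|\le\kappa\|M_{j,a}\|_F$ for all $j\le n$ and $a\le8\ell$.

Lemma 6.3 controls the first and third conditions. The second is a lower-tail bound for a sum of independent nonnegative variables with mean one and bounded second moments. Together they give $\mathbb P(\Omega^c)\le\exp(-cn^{1/8})$.

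**Lemma 3.1.** *Suppose that $|F|\le n^C\max(1,\lambda_1)^{2\ell}\max_{0\le a\le\ell}\mathbb Et_a$ and that $\mathbb P(E)\le2\mathbb P(\Omega^c)$. Then $\|F1_E\|_{20}\le n^{-10}$.*

*Proof.* The function $\sqrt{\lambda_1}$ of $X$ is convex and $n^{-1/2}$-Lipschitz, and its mean is at most one. By Lemma 6.3,
$$\mathbb E\lambda_1^k\le\mathbb E\exp\{2k(\sqrt{\lambda_1}-1)\}\le\exp(Ck^2n^{-7/8}).$$
Hence $\|F\|_{40}\le n^C\exp(C\eta^2n^{1/8})$. Now use $\|F1_E\|_{20}\le\|F\|_{40}\mathbb P(E)^{1/40}$ and take $\eta$ small. ∎

We call such contributions negligible. By (3.1), they are smaller than every bound to which they are added below.

**Lemma 3.2.** *Put $U=t+\kappa\phi$. On $\Omega$, in degrees up to $4\ell$,*
$$t^2\ll Ct,\qquad U^2\ll CU,\qquad U\phi\ll C\phi,\qquad w_j\ll CU,\tag{3.7}$$
$$\log(1+w_j\epsilon_j)\ll CU|\epsilon_j|,\qquad \log(1+w_j\epsilon_j)-w_j\epsilon_j\ll CU|\epsilon_j|^2 .\tag{3.8}$$
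*Moreover, $\|M_{j,a}\|_F\le2n\phi_a$ and $T_a\le2\operatorname{tr}B_j^a$ for $1\le a\le4\ell$.*

*Proof.* On $\Omega$ we have $B\preceq C_1\Sigma$, so $\mu_a\ge t_a/C_1$ for $a\ge1$. In the eigenbasis of $\Sigma$, the diagonal of $B$ dominates $\Sigma/2$. Hence $\|\Sigma\|_{S_r}\le2\|B\|_{S_r}$ for $1\le r\le\infty$, and (3.6) gives $\|M_{j,a}\|_F\le2n\phi_a$ for all $a$.

**Step 1: comparison of the $q_j$.** By (3.2), $q_j(v)<1$ for $0<v<1/\lambda_1$. Therefore $\sum_aq_{j,a}\lambda_1^{-a}\le1$. We use
$$B^k-B_j^k=\frac1n\sum_{b=0}^{k-1}B^{k-1-b}y_jy_j^\top B_j^b,\qquad \frac{\|y_j\|^2}n\le\lambda_1,\qquad \frac{\|B_j^by_j\|^2}n=q_{j,2b+1}.$$
By the Cauchy–Schwarz inequality,
$$|\operatorname{tr}\Sigma(B^k-B_j^k)|\le\|\Sigma\|\lambda_1^k\sum_{b<k}\big(q_{j,2b+1}\lambda_1^{-2b-1}\big)^{1/2}\le2\sqrt k\,\lambda_1^{k+1}.$$
So $|\mu_a-\mu_{j,a}|\le2\sqrt a\,\phi_a$. In degrees up to $8\ell$ we conclude that
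$$\epsilon_j\ll2\kappa\phi,\qquad q_j-\mu\ll C\kappa\phi .\tag{3.9}$$

**Step 2: the convolution inequality.** Fix $2\le a\le8\ell$ and put $\Gamma=[t^2]_a/t_a$. Average the identity $w_j=1+q_jw_j$ over $j$. All its coefficients are nonnegative, so (3.2) and (3.9) give
$$t_a\ge\sum_{1\le b\le a/2}(\mu_b-C\kappa\phi_b)\,t_{a-b}.$$
On the one hand,
$$\sum_{1\le b\le a/2}\mu_bt_{a-b}\ge C_1^{-1}(\Gamma/2-1)t_a.$$
On the other hand, log-convexity gives $t_{a-b}^2\le t_{a-2b}t_a$, and so
$$\sum_{1\le b\le a/2}\phi_bt_{a-b}\le\Big(\frac{t_a}n\Big)^{1/2}\sum_{1\le b\le a/2}(t_{2b}t_{a-2b})^{1/2}\le\Big(\frac{a\Gamma}n\Big)^{1/2}t_a .$$
Since $\kappa\sqrt{a/n}\le C$, we obtain $1\ge C_1^{-1}(\Gamma/2-1)-C\sqrt\Gamma$. Thus $\Gamma\le C$. The degrees $a=0,1$ are trivial.

Lemma 6.1 now yields $t\phi\ll C\phi$ and $\phi^2\ll C\delta\phi$ up to degree $4\ell$. As $\kappa\delta\le1$, the first three bounds in (3.7) follow.

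**Step 3: geometric series.** If $f\ll C\kappa\phi$, then $|f|^r\ll C\kappa(C\kappa\delta)^{r-1}\phi$. For small $\eta$ this gives $\sum_{r\ge1}|f|^r\ll C\kappa\phi$.

Apply this first to $f=n^{-1}\sum_kw_k(q_j-q_k)$, which satisfies $f\ll C\kappa t\phi\ll C\kappa\phi$. By (3.3), $w_j=t(1-f)^{-1}\ll CU$. Apply it next to $f=w_j\epsilon_j\ll CU|\epsilon_j|\ll C\kappa\phi$. This gives (3.8).

Finally, $\log w_j=\sum_{r\ge1}q_j^r/r\ll w_j$. By (3.5),
$$T_a-\operatorname{tr}B_j^a\le aw_{j,a}\le Ca\kappa T_a/n\le T_a/2 .\qquad∎$$

### 3.3. Moment estimates

Define the deterministic series
$$\bar t_a=\mathbb Et_a,\qquad\bar\phi_a=(\mathbb ET_{2a})^{1/2}/n,\qquad\bar U=\bar t+\kappa\bar\phi,$$
with $\bar\phi_0=0$. The sequence $\bar t$ is again a moment sequence, hence log-convex.

**Lemma 3.3.** *In degrees up to $\ell$,*
$$\bar t^{\,2}\ll C\bar t,\qquad\bar U\bar\phi\ll C\bar\phi,\qquad\bar\phi^2\ll C\delta\bar\phi .\tag{3.10}$$
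*For $a\le\ell$ we have $\|U_a\|_{20}\le C\bar U_a$ and*
$$n^{-1}\|M_{j,a}\|_{40}+\|\xi_{j,a}\|_{40}+\|\epsilon_{j,a}\|_{20}+\|w_{j,a}-\bar t_a\|_{10}\le C\bar\phi_a .\tag{3.11}$$
*Let $H$ be a function of the columns other than $x_j$, with $\|H\|_F\le1$. If $b,b'\ge1$ and $b+b'=s\le\ell$, then*
$$\|x_j^\top M_{j,b}HM_{j,b'}x_j\|_{20}\le Cn\bar\phi_s .\tag{3.12}$$

*Proof.* **Step 1: concentration of $T_a$.** Let $1\le a\le2\ell$. Form $U^{(j)}$ and $\phi^{(j)}$ like $U$ and $\phi$, with $B_j$ in place of $B$. On $\Omega$, Lemma 3.2 gives $U^{(j)}\ll U\ll2U^{(j)}$ and $\phi\ll2\phi^{(j)}$ up to degree $2\ell$. So $\Omega$ is contained in the event
$$\Omega_j=\Big\{\sum_{b=1}^aU^{(j)}_{a-b}\|M_{j,b}\|_F/n\le C\phi_a^{(j)}\Big\},$$
which does not depend on $x_j$. Apply Minkowski's inequality and Lemma 6.2 conditionally on the other columns. With (3.8), this gives
$$\big\|[\log(1+w_j\epsilon_j)]_a1_\Omega\big\|_{20}\le C\big\|[U^{(j)}|\epsilon_j|]_a1_{\Omega_j}\big\|_{20}\le C\|\phi_a\|_{20}.$$

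Let a star indicate that $x_j$ has been replaced by an independent copy. We use (3.5) on $\Omega\cap\Omega^*$ and Lemma 3.1 on its complement to get $\|T_a-T_a^*\|_{20}\le Ca\|\phi_a\|_{20}$. Since $(\mathbb E_j-\mathbb E_{j-1})T_a=\mathbb E_j(T_a-T_a^*)$, Burkholder's inequality yields
$$\|t_a-\bar t_a\|_{20}\le\frac{Ca}{\sqrt n}\|\phi_a\|_{20}\le C\eta\|t_a\|_{20}.\tag{3.13}$$
Hence $\|t_a-\bar t_a\|_{20}\le\bar t_a/2$ for $a\le2\ell$.

It follows that $\mathbb E(t_bt_{a-b})\ge\frac34\bar t_b\bar t_{a-b}$. By (3.7) and Lemma 3.1, $\bar t^{\,2}\ll C\bar t$ up to degree $2\ell$. Lemma 6.1 then gives (3.10). For $a\le\ell$ we also obtain
$$\|\phi_a\|_{40}\le2\bar\phi_a,\qquad\|U_a\|_{20}\le2\bar U_a,\qquad\|t_a-\bar t_a\|_{20}\le C\bar\phi_a,$$
the last bound by (3.13).

**Step 2: quadratic forms.** Put $\Theta_s=\max(\operatorname{tr}\Sigma^{2s},T_{2s})^{1/2}$. By (3.1) and Step 1, $\|\Theta_s\|_{40}\le Cn\bar\phi_s$ for $s\le\ell$. By (3.6), $\|M_{j,b}\|_{S_{2s/b}}\le\Theta_s^{b/s}$ for $b\le s$. Therefore
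$$\|M_{j,s}\|_F\le\Theta_s,\qquad\|M_{j,b}HM_{j,b'}\|_{S_1}\le\Theta_s.$$
Lemma 6.2 gives (3.12) and the first three bounds in (3.11).

**Step 3: the series $w_j$.** Taking traces in (3.4) gives $\mu-\mu_j\ll w_j\xi_j^2$. By (3.3) and (3.7), on $\Omega$,
$$w_j-t\ll\frac{CU}n\sum_k\big(|\epsilon_j|+|\epsilon_k|+\xi_j^2+\xi_k^2\big).$$
By Hölder's inequality, the coefficient of degree $a$ on the right has $L^{10}$ norm at most $C[\bar U(\bar\phi+\bar\phi^2)]_a\le C\bar\phi_a$. The contribution of $\Omega^c$ to $w_{j,a}-t_a$ is negligible, because $0\le w_{j,a},t_a\le\lambda_1^a$. Combining this with Step 1 completes (3.11). ∎

### 3.4. Martingale difference decomposition and the variance

Put $\Phi=n\bar\phi_\ell=a_{2\ell}^{1/2}$, and define the nonnegative definite matrices
$$K=[\bar tM]_\ell=\sum_{a=1}^\ell\bar t_{\ell-a}M_a,\qquad K_j=[\bar tM_j]_\ell .$$
By (3.4), $\|K-K_j\|_F\le n[\bar tw_j\xi_j^2]_\ell$. So Lemma 3.3 gives
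$$\|K-K_j\|_4\le C\delta\Phi,\qquad\|K_j\|_4+\|K\|_4\le C\Phi.\tag{3.14}$$

**Lemma 3.4.** *The bounds (2.1) hold. The matrix martingale $Y_j=\frac{\ell}{n\sigma_\ell}\mathbb E_jK$, $0\le j\le n$, satisfies*
$$\Big\|S_\ell-\sum_{j=1}^n\langle Y_{j-1},\zeta_j\rangle\Big\|_2\le\frac{C\ell}{\sqrt n},\qquad\sum_{j<n}\|Y_j\|_2^2\le C,\qquad\max_j\|Y_j\|_4\le C\delta.\tag{3.15}$$

*Proof.* On $\Omega$, (3.8) gives
$$\log(1+w_j\epsilon_j)-\bar t\epsilon_j\ll|w_j-\bar t|\,|\epsilon_j|+CU|\epsilon_j|^2 .$$
By Lemma 3.3, the coefficient of degree $\ell$ on the right has $L^2$ norm at most $C\delta\bar\phi_\ell$. Also $[\bar t\epsilon_j]_\ell=\langle K_j,\zeta_j\rangle/n$.

By (3.5) and Lemma 3.1, resampling $x_j$ therefore changes $T_\ell-\frac\ell n\langle K_j,\zeta_j\rangle$ by at most $C\frac\ell n\delta\Phi$ in $L^2$. We apply $\mathbb E_j$ to this change. Then we replace $\mathbb E_{j-1}K_j$ by $\mathbb E_{j-1}K$, using (3.14) and Lemma 6.2. The result is
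$$\Big\|(\mathbb E_j-\mathbb E_{j-1})T_\ell-\frac\ell n\langle\mathbb E_{j-1}K,\zeta_j\rangle\Big\|_2\le C\frac\ell n\delta\Phi .$$
These errors are martingale differences. Hence $\widetilde T=\frac\ell n\sum_j\langle\mathbb E_{j-1}K,\zeta_j\rangle$ satisfies
$$\|T_\ell-a_\ell-\widetilde T\|_2\le C\frac{\ell}{\sqrt n}\,\delta\Phi,\qquad\|\widetilde T\|_2^2\asymp\frac{\ell^2}{n^2}\sum_{j<n}\|\mathbb E_jK\|_2^2,\tag{3.16}$$
where the second relation follows from Lemma 6.2.

It remains to bound the last sum from below. We have $K\succeq M_\ell\succeq0$, and on $\Omega$
$$\|M_\ell\|_F=\|B^{(\ell-1)/2}\Sigma B^{(\ell-1)/2}\|_F\ge C_1^{-1}T_{2\ell}^{1/2}.$$
By Lemma 3.1, $\|K\|_2\ge c\Phi$.

The matrix $K$ is a symmetric function of the columns. It is a sum of terms that each involve fewer than $\ell$ columns. Its Hoeffding decomposition therefore gives $\|\mathbb E_jK\|_2^2=\sum_{r<\ell}\binom jr\omega_r$ for some $\omega_r\ge0$. For $r<\ell$,
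$$\sum_{j<n}\binom jr=\frac{n-r}{r+1}\binom nr\ge\frac n{2\ell}\binom nr .$$
So $\sum_{j<n}\|\mathbb E_jK\|_2^2\ge\frac n{2\ell}\|K\|_2^2$, and
$$c\,\delta^2\Phi^2\le\|\widetilde T\|_2^2\le C\ell^2\Phi^2/n .$$
For small $\eta$, (3.16) now shows that $\sigma_\ell\asymp\|\widetilde T\|_2$. This proves (2.1), and in particular
$$\frac{\ell\Phi}{n\sigma_\ell}\le C\delta.\tag{3.17}$$
The three bounds in (3.15) follow from (3.14), (3.16) and (3.17). ∎

### 3.5. The increments of the matrix martingale

Let $D_j=Y_j-Y_{j-1}$, and put
$$P=\sum_{j<n}\|Y_j\|_4^2,\qquad\beta_j=\sup_H\|\langle H,D_j\rangle\|_2 .$$
The supremum is over symmetric matrices $H$ that are functions of $x_1,\dots,x_{j-1}$ and satisfy $\|H\|_4\le1$.

**Lemma 3.5.** *We have*
$$\sum_{j=1}^n\beta_j^2\le C\delta^4(1+P),\qquad\sum_{j=1}^n\|D_j\|_4^2\le C\delta^2(1+P).$$

*Proof.* By (3.4), $K-K_j=\mathcal H_j(x_jx_j^\top)+e_j$, where
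$$\mathcal H_j(A)=\frac1n[\bar t^{\,2}M_jAM_j]_\ell,\qquad e_j=\frac1n[\bar t(w_j-\bar t)M_jx_jx_j^\top M_j]_\ell .$$
Since $K_j$ and $\mathcal H_j$ do not depend on $x_j$,
$$D_j=\mathcal L_j\zeta_j+r_j,\qquad\mathcal L_j=\frac\ell{n\sigma_\ell}\mathbb E_{j-1}\mathcal H_j,\qquad r_j=\frac\ell{n\sigma_\ell}(\mathbb E_j-\mathbb E_{j-1})e_j .$$

**The remainder.** By (3.10) and (3.11),
$$\|e_j\|_4\le Cn[\bar t\bar\phi^3]_\ell\le C\delta^2\Phi.$$
Let $H$ be as in the definition of $\beta_j$. Put $\hat H=H/\|H\|_F$, with $\hat H=0$ if $H=0$. By (3.10)–(3.12),
$$\|\langle\hat H,e_j\rangle\|_4\le C\ell[\bar t\bar\phi^2]_\ell\le C\delta^3\Phi.$$
With (3.14) and (3.17), these estimates give
$$\|D_j\|_4\le C\delta^2,\qquad\|r_j\|_4\le C\delta^3,\qquad\|\langle H,r_j\rangle\|_2\le C\delta^4.\tag{3.18}$$

**The operator $\mathcal L_j$.** The map $\mathcal H_j$ is self-adjoint and nonnegative on the space of symmetric matrices. Let $(\gamma_i)$ be the eigenvalues of $B_j$. For symmetric $A$, let $\tilde A$ be the matrix $\Sigma^{1/2}A\Sigma^{1/2}$ written in an eigenbasis of $B_j$. If $b,b'\ge1$ and $b+b'=s$, the weighted AM–GM inequality and the symmetry of $\tilde A$ give
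$$\operatorname{tr}(AM_{j,b}AM_{j,b'})=\sum_{i,k}\tilde A_{ik}^2\gamma_i^{b-1}\gamma_k^{b'-1}\le\sum_{i,k}\tilde A_{ik}^2\gamma_i^{s-2}=\operatorname{tr}(A\Sigma AM_{j,s-1})\le\|\Sigma\|\operatorname{tr}(A^2M_{j,s-1}).$$
There are $s-1$ such pairs $(b,b')$. Young's inequality gives $(s-1)\|\Sigma\|\gamma^{s-2}\le(s-2)\gamma^{s-1}+\|\Sigma\|^{s-1}$ for $\gamma\ge0$. Therefore, for $2\le s\le\ell$,
$$(s-1)\|\Sigma\|M_{j,s-1}\preceq\ell M_{j,s}+\|\Sigma\|^sI .$$
By (3.1), $\|\Sigma\|^s\le n\bar\phi_s$. Summing over $s$ with the weights $[\bar t^{\,2}]_{\ell-s}\le C\bar t_{\ell-s}$, we obtain
$$0\le\langle A,\mathcal H_jA\rangle\le\frac Cn\Big(\ell\operatorname{tr}(A^2K_j)+\Phi\|A\|_F^2\Big).$$
The right side is affine in $K_j$, so we may apply $\mathbb E_{j-1}$ before taking norms. This gives
$$\|\mathbb E_{j-1}\mathcal H_j\|_{\rm op}\le\frac Cn\big(\ell\|\mathbb E_{j-1}K_j\|_F+\Phi\big).$$
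By (3.14) and (3.17), the $L^4$ norm of $\|\mathcal L_j\|_{\rm op}$ is at most $C\delta^2(\|Y_{j-1}\|_4+\delta^2+\delta/\ell)$. Both $\delta^2$ and $\delta/\ell$ are at most $n^{-1/2}$. Since $\langle H,\mathcal L_j\zeta_j\rangle=\langle\mathcal L_jH,\zeta_j\rangle$, Lemma 6.2 and (3.18) yield
$$\beta_j\le C\delta^2\big(\|Y_{j-1}\|_4+n^{-1/2}\big).$$
This proves the first assertion.

**The size of $D_j$.** Apply the last part of Lemma 6.2 to $\mathcal L_j\zeta_j$, conditionally on $x_1,\dots,x_{j-1}$. With (3.18), we get
$$\|D_j\|_4^2\le C\big\|\mathbb E_{j-1}\|D_j\|_F^2\big\|_2+C\delta^6 .$$
Let $L=\lceil n/\ell\rceil$ and $j\le n-L$, and condition on $x_1,\dots,x_{j-1}$. Then $Y_{j-1+L}$ is a symmetric function of $L$ further columns. Each of its $L$ first-order Hoeffding projections has the conditional law of $D_j$. Bessel's inequality gives
$$L\,\mathbb E_{j-1}\|D_j\|_F^2\le\mathbb E_{j-1}\|Y_{j-1+L}\|_F^2 .$$
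Thus $\|D_j\|_4^2\le C\delta^2\|Y_{j-1+L}\|_4^2+C\delta^6$ for $j\le n-L$. By (3.18), the other $L$ indices contribute at most $CL\delta^4\le C\delta^2$. Since $n\delta^6\le\delta^2$, the second assertion follows. ∎

### 3.6. Completion of the proof

Let $Q(A)=\mathbb E\langle A,\zeta_1\rangle^2=\langle\mathcal CA,A\rangle$ for nonrandom symmetric $A$, as in Lemma 6.2. The matrix $Y_j$ is a symmetric function of $x_1,\dots,x_j$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}Q(Y_j)\le j\,\|Q(Y_j)-Q(Y_{j-1})\|_2^2=j\,\|2\langle\mathcal CY_{j-1},D_j\rangle+Q(D_j)\|_2^2 .$$
Consequently
$$\Xi:=\sum_{j<n}\big(\operatorname{Var}Q(Y_j)\big)^{1/2}\le C\sqrt n\,\Big\{P^{1/2}\Big(\sum_j\beta_j^2\Big)^{1/2}+\sum_j\|D_j\|_4^2\Big\}.\tag{3.19}$$
By Lemma 3.5, $\Xi\le C\sqrt n\,\delta^2(1+P)\le C\eta(1+P)$. In the other direction, $Q(A)\ge c\|A\|_F^2$ and (3.15) give
$$P\le C\sum_{j<n}\|Q(Y_j)\|_2\le C(1+\Xi).$$
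Since $P$ is finite and $\eta$ is small, $P\le C$. For every $\ell\le m$ we have now shown that
$$P\le C,\qquad\max_j\|Y_j\|_4^2\le\frac{Cm}n,\qquad\sum_j\beta_j^2\le\frac{Cm^2}{n^2},\qquad\sum_j\|D_j\|_4^2\le\frac{Cm}n.\tag{3.20}$$

Write $Y^{(\ell)}$ for the martingale that belongs to the power $\ell$, and from now on let $Y=\sum_\ell u_\ell Y^{(\ell)}$. Each left side in (3.20) is the square of a seminorm of the martingale. As $\sum|u_\ell|\le1$, (3.20) holds for $Y$. The derivation of (3.19) also applies to $Y$.

The martingale $\widetilde S=\sum_j\langle Y_{j-1},\zeta_j\rangle$ has conditional variance $V=\sum_{j<n}Q(Y_j)$. By (3.19), (3.20) and Lemma 6.2,
$$\mathbb E|V-\mathbb EV|\le\frac{Cm}{\sqrt n},\qquad\sum_j\mathbb E|\langle Y_{j-1},\zeta_j\rangle|^3\le CP\max_j\|Y_j\|_4\le C\sqrt{\frac mn}.$$
Lemma 6.4 gives $d(\widetilde S,N(0,\mathbb EV))\le Cm/\sqrt n$.

By (3.15), $\|\sum u_\ell S_\ell-\widetilde S\|_2\le Cm/\sqrt n$. This also bounds the difference between the standard deviations $(u^\top R_mu)^{1/2}$ and $(\mathbb EV)^{1/2}$. The test functions are 1-Lipschitz, so the theorem follows. ∎

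## 4. Proof of Theorem 2.2

### 4.1. The limit law

For completeness we derive the law of the spiked sample eigenvalues. We use the reduction to a $k\times k$ matrix from Paul (2007) and Bai and Yao (2008).

Let $X_1$ consist of the first $k$ rows of $X$ and $X_2$ of the others. Put $J=X_2^\top X_2/n$, so that $\underline B=\tau X_1^\top X_1/n+J$. By Sections 3.1 and 3.2, $\|J\|\le C_1$ with probability tending to one. On this event $\lambda_i\le C_1$ for $i>k$. The classical CLT gives
$$G_{k,n}:=\sqrt n\,(X_1X_1^\top/n-I)\xrightarrow{D}G_k.$$

For $z\ge\tau/2$ and $r\ge0$ define
$$F_z(r)=\frac{\min(r,C_1)}{z-\min(r,C_1)},\qquad g(z)=\frac1n\mathbb E\operatorname{tr}F_z(X^\top X/n).$$
The function $F_z$ is monotone in $r$, with $F_z=O(\tau^{-1})$ and $\partial_zF_z=O(\tau^{-2})$. By the intermediate value theorem there is $\rho_n\in[\tau,2\tau]$ with $\rho_n=\tau(1+g(\rho_n))$. This number does not depend on $k$, and $\rho_n\sim\tau$.

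Fix $u\in\mathbb R$ and let $z=\rho_n(1+u/\sqrt n)$. Suppose that $\|J\|\le C_1$ and $i\le k$. By Sylvester's law of inertia, $\lambda_i>z$ if and only if the $i$-th largest eigenvalue of
$$A(z)=\frac\tau nX_1(I-J/z)^{-1}X_1^\top=\frac\tau n\big(X_1X_1^\top+X_1F_z(J)X_1^\top\big)$$
exceeds $z$.

Given $J$, the matrix $n^{-1}X_1F_z(J)X_1^\top$ has mean $n^{-1}\operatorname{tr}F_z(J)\,I$, and its entries have variance $O(n^{-1}\tau^{-2})$. By interlacing, deleting one row of $X$ changes the trace of $F_z$ by $O(\tau^{-1})$. The Efron–Stein inequality therefore gives
$$n^{-1}\operatorname{tr}F_z(J)=g(z)+O_P(n^{-1/2}\tau^{-1}).$$
Also $g(z)-g(\rho_n)=O(n^{-1/2}\tau^{-1})$. Altogether,
$$A(z)=\rho_nI+\frac{\tau}{\sqrt n}\big(G_{k,n}+o_P(1)\big).$$

Applying this with one value of $u$ for each $i\le k$ shows that $\big(\sqrt n\log(\lambda_i/\rho_n)\big)_{i\le k}$ converges in law to the ordered eigenvalues of $G_k$. The remaining eigenvalues contribute at most $pC_1^\ell=o_P(\lambda_1^\ell)$ to $T_\ell$. Hence $L_n^{(k)}\xrightarrow{D}L^{(k)}$.

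### 4.2. Failure of normality

Put $s^2=\nu_4+2$, so that $L^{(1)}\sim N(0,s^2)$. Suppose that, along a subsequence, $(\psi_n(T_\ell)-\alpha_n)/\varsigma_n\xrightarrow{D}N(0,1)$ for $k=1$, where $\psi_n$ is nondecreasing and $\varsigma_n>0$. This variable equals $\chi_n(L_n^{(1)})$, where
$$\chi_n(z)=\big(\psi_n(\rho_n^\ell e^{\ell z/\sqrt n})-\alpha_n\big)/\varsigma_n$$
is nondecreasing. Comparing quantiles shows that $\chi_n(z)\to z/s$ for every $z$. By monotonicity the convergence is locally uniform.

If $\psi_n$ is the identity, then
$$\frac{\chi_n(2)-\chi_n(1)}{\chi_n(1)-\chi_n(0)}=e^{\ell/\sqrt n}\not\to1,$$
which is a contradiction. This proves part 1.

For part 2, the local uniform convergence gives $\chi_n(L_n^{(2)})\xrightarrow{D}L^{(2)}/s$. Let $2\varrho$ be the gap between the two eigenvalues of $G_2$. It is independent of $\operatorname{tr}G_2$, and
$$L^{(2)}=\tfrac12\operatorname{tr}G_2+\theta^{-1}\log(2\cosh\theta\varrho),$$
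where the last term is read as $\varrho$ if $\theta=\infty$. That term is nonnegative and nonconstant, so it is not normal. By Cramér's decomposition theorem, $L^{(2)}$ is not normal. By the convergence of types theorem, no other affine normalization of $\psi_n(T_\ell)$ has a standard normal limit for $k=2$. ∎

## 5. Proof of Theorem 2.3

The upper bound follows from Theorem 2.1 and $d\le2$. For the lower bound take $\Sigma=\operatorname{diag}(1,0,\dots,0)$. With $s^2=\nu_4+2$, put
$$W=\frac1{s\sqrt n}\sum_{j=1}^n(X_{1j}^2-1),\qquad\vartheta=\frac{s\ell}{\sqrt n},\qquad\text{so that}\quad T_\ell=(1+\vartheta W/\ell)^\ell .$$

Let $\vartheta_0$ be a small constant, and suppose first that $\vartheta\le\vartheta_0$. Put $S=(T_\ell-1)/\vartheta$. The event $\{\vartheta|W|>1\}$ has probability at most $\vartheta^2$. Off this event,
$$S=W+\tfrac12\vartheta W^2+O\big(n^{-1/2}W^2+\vartheta^2|W|^3\big).$$
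We have $\mathbb EW^4\le C$. For $|u|\le2$, expanding the characteristic function of the i.i.d. sum $W$ and its second derivative gives
$$\mathbb Ee^{iuW}=e^{-u^2/2}+O(n^{-1/2}),\qquad\mathbb EW^2e^{iuW}=(1-u^2)e^{-u^2/2}+O(n^{-1/2}).$$
Hence, uniformly in $|u|\le2$,
$$\varphi(u):=\mathbb Ee^{iuS}=e^{-u^2/2}\Big(1+\frac{i\vartheta}2u(1-u^2)\Big)+O(\vartheta^2+n^{-1/2}).\tag{5.1}$$
In particular,
$$\operatorname{Im}\big(\varphi(2)\overline{\varphi(1)}^{\,2}\big)=-3e^{-3}\vartheta+O(\vartheta^2+\vartheta/\ell).\tag{5.2}$$

Let $\varepsilon=d((S-a)/\sigma,N(0,1))$ for arbitrary $a$ and $\sigma>0$. If $\sigma>2$, then (5.1) gives $|\varphi(1/\sigma)|\ge0.8$. On the other hand $|\varphi(1/\sigma)|\le e^{-1/2}+2\varepsilon$, so $\varepsilon\ge c$.

If $\sigma\le2$, testing with sines and cosines gives $\varphi(u)=e^{iua-u^2\sigma^2/2}+O(\varepsilon)$ for $u=1,2$. The left side of (5.2) is then $O(\varepsilon)$. For $\vartheta_0$ small and $\ell_0$ large, we obtain $\varepsilon\ge c\vartheta$ in both cases.

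Now suppose that $\vartheta>\vartheta_0$. The variable $\frac{\sqrt n}\ell\log T_\ell=\sqrt n\log(1+sW/\sqrt n)$ converges in law to $N(0,s^2)$. By the argument of Section 4.2, $\Delta(T_\ell)$ cannot tend to zero along any sequence with $n\to\infty$ and $\vartheta>\vartheta_0$. So $\Delta(T_\ell)\ge c$ in this range for $n\ge n_0$. ∎

## 6. Some lemmas

**Lemma 6.1.** *Let $(t_a)_{a\ge0}$ be positive and log-convex, with $[t^2]_a\le\Gamma t_a$ for $a\le2N$. Put $\phi_0=0$ and $\phi_a=(t_{2a}/n)^{1/2}$. Then, in degrees up to $N$,*
$$t\phi\ll\Gamma\phi,\qquad\phi^2\ll(\Gamma N/n)^{1/2}\phi .$$

*Proof.* By log-convexity, $t_{k-b}/t_k$ is nonincreasing in $k$. For $b<a$ this gives
$$\frac{t_{2a-2b}}{t_{2a}}=\frac{t_{2a-2b}}{t_{2a-b}}\cdot\frac{t_{2a-b}}{t_{2a}}\le\Big(\frac{t_{a-b}}{t_a}\Big)^2 .$$
Hence $[t\phi]_a/\phi_a\le[t^2]_a/t_a\le\Gamma$. By the Cauchy–Schwarz inequality,
$$[\phi^2]_a\le n^{-1}(a[t^2]_{2a})^{1/2}\le(\Gamma a/n)^{1/2}\phi_a.\qquad∎$$

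**Lemma 6.2.** *Let $z$ be a vector of i.i.d. entries with mean $0$, variance $1$, fourth moment $\nu_4+3\ge1+c$ and bounded 40th moment. Put $\zeta=zz^\top-I$. For every nonrandom square matrix $A$,*
$$\|z^\top Az-\operatorname{tr}A\|_{20}\le C\|A\|_F,\qquad\|z^\top Az\|_{20}\le C\|A\|_{S_1},\qquad\|Az\|_{40}\le C\|A\|_F .$$
*For symmetric $A$ we have $\mathbb E\langle A,\zeta\rangle^2=\langle\mathcal CA,A\rangle\asymp\|A\|_F^2$, where $\mathcal CA=2A+\nu_4D_A$. For every nonrandom linear map $\mathcal L$ on symmetric matrices, $\|\mathcal L\zeta\|_4\le C\|\mathcal L\zeta\|_2$.*

*Proof.* The first inequality is a case of Lemma B.26 in Bai and Silverstein (2010), and it implies the next two. The variance formula is a direct computation. For the last assertion, write $\|\mathcal L\zeta\|_F^2=\sum_i\langle A_i,\zeta\rangle^2$ with symmetric $A_i$. Then
$$\|\mathcal L\zeta\|_4^2\le\sum_i\|\langle A_i,\zeta\rangle\|_4^2\le C\sum_i\|A_i\|_F^2\le C\|\mathcal L\zeta\|_2^2.\qquad∎$$

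The next lemma collects three published results. They are the Hanson–Wright inequality (Rudelson and Vershynin, 2013), Talagrand's and the Gaussian concentration inequalities (Ledoux, 2001), and the theorem of Latała (2005).

**Lemma 6.3.** *Let $z$ be a vector of independent entries with mean $0$ and variance $1$. Suppose that they are all bounded by $b\ge1$, or are all Gaussian, in which case put $b=1$.*

1. *For every matrix $A$ and every $u\ge b^2$, $\ \mathbb P(|z^\top Az-\operatorname{tr}A|>u\|A\|_F)\le2e^{-cu/b^2}$.*
2. *For convex 1-Lipschitz $f$ and real $u$, $\ \mathbb Ee^{u(f(z)-\mathbb Ef(z))}\le e^{Cb^2u^2}$.*
3. *A $p\times n$ matrix $X$ of independent centered entries with bounded fourth moments satisfies $\mathbb E\|X\|\le C(\sqrt p+\sqrt n)$.*

The last lemma is a standard form of Lindeberg's argument for martingales.

**Lemma 6.4.** *Let $\pi_1,\dots,\pi_n$ be real martingale differences, and let $V=\sum_j\mathbb E_{j-1}\pi_j^2$. Then*
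$$d\Big(\sum_j\pi_j,\ N(0,\mathbb EV)\Big)\le\tfrac12\mathbb E|V-\mathbb EV|+C\sum_j\mathbb E|\pi_j|^3 .$$

*Proof.* For a test function $h$ put $h_s(z)=\mathbb Eh(z+N(0,s))$. Define
$$Z_j=\sum_{i\le j}\pi_i,\qquad v_j=\mathbb E_{j-1}\pi_j^2,\qquad s_j=\Big(\mathbb EV-\sum_{i\le j}v_i\Big)_+.$$
The sequence $(s_j)$ is predictable, and $0\le s_{j-1}-s_j\le v_j$. Taylor's formula for $h_{s_j}$ at $Z_{j-1}$, together with $v_j^{3/2}\le\mathbb E_{j-1}|\pi_j|^3$, gives
$$\big|\mathbb E_{j-1}h_{s_j}(Z_j)-h_{s_{j-1}}(Z_{j-1})\big|\le\tfrac12(v_j-s_{j-1}+s_j)+C\,\mathbb E_{j-1}|\pi_j|^3 .$$
The first terms on the right add up to $\frac12(V-\mathbb EV)_+$. Finally, $|h_{s_n}-h|\le\frac12(\mathbb EV-V)_+$. Summing over $j$ and taking expectations proves the lemma. ∎
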